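\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bT}{\boldsymbol{\Theta}}

\begin{document}

\title{No Fixed Damping Makes the Multiplicative Algorithm for Symmetric
Nonnegative Matrix Factorization Convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence question for the damped multiplicative algorithm for symmetric
nonnegative matrix factorization is answered negatively in this paper. The
algorithm was introduced by Ding et al.~\cite{DHS} in 2005 with a damping
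parameter $\beta\in(0,1]$, usually set to $1/2$. We prove that for every such
$\beta$, however small, there is an open set of positive data matrices and
positive initial factors on which the iterates are bounded and none of their
limit points is stationary. Order nine and rank five suffice. We also show that a
variable damping, as in Mirzal \cite{Mirzal} but given in closed form,
restores convergence.
\end{abstract}

\section{Introduction}\label{intro}

Symmetric nonnegative matrix factorization (SNMF) clusters a collection of
objects from their pairwise similarities \cite{DHS,Kuang}. It looks for an
approximation
\begin{equation*}
\bA\approx\bH\bH^T,
\end{equation*}
where $\bA=\bA^T\in\mathbb{R}_+^{N\times N}$ is a similarity or adjacency
matrix, $\bH\in\mathbb{R}_+^{N\times R}$ is the factor, and $R$ is the number of
clusters. The factor is computed from the problem
\begin{equation}
\min_{\bH}J(\bH)=\frac14\|\bA-\bH\bH^T\|_F^2\quad\mathrm{s.t.}\quad
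\bH\succeq\mathbf{0},\label{obj}
\end{equation}
where matrices are compared entry by entry.

Ding et al.~\cite{DHS} proposed a damped version of the Lee--Seung update
\cite{Lee} for this problem. It has since been used for community detection
\cite{Wang}, and He et al.~\cite{He} studied it with $\beta$ close to one. To our
knowledge, it has remained open whether the rule converges at the recommended
value $\beta=1/2$, or at any other value that is independent of the data. The
known guarantees concern other methods: multiplicative rules with a fractional
exponent have the nonincreasing property \cite{He,YangOja}, and convergence
theorems exist for two-factor multiplicative rules \cite{Lin,Zhao} and for
splitting methods, e.g., \cite{YangWan}.

Related to this question is the treatment of quartic orthogonality penalties by Mirzal
\cite{Mirzal}, which builds on Lin \cite{Lin}. There a multiplicative rule is
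written as a scaled gradient step, and a damping term in its denominator is
raised until the auxiliary function dominates the cubic and quartic remainder.
For SNMF this view shows that a fixed damping dominates the remainder only while
the update ratios are moderate. We show that entries which are almost locked at
zero can produce large ratios again and again, so that no fixed $\beta$ gives
convergence. The same view then leads to a convergent algorithm.

\section{Symmetric nonnegative matrix factorization}\label{snmf}

Write $\mathbf{P}=\bH\bH^T\bH$ and $\mathbf{Q}=\bA\bH$, so that
$\nabla J(\bH)=\mathbf{P}-\mathbf{Q}$. A point is stationary for eq.~\ref{obj} if
it satisfies the Karush-Kuhn-Tucker (KKT) conditions
\begin{equation}
\bH\succeq\mathbf{0},\qquad\nabla J(\bH)\succeq\mathbf{0},\qquad
\nabla J(\bH)\odot\bH=\mathbf{0},\label{kkt}
\end{equation}
where $\odot$ is the entrywise product. The last condition suggests multiplying
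each entry by its \emph{ratio} $Q_{nr}/P_{nr}$. Averaging the result with the
current iterate gives algorithm \ref{alg1}. Throughout, $\lambda=1-\beta$.

\begin{algorithm}
\caption{: Original damped SNMF algorithm \cite{DHS}.}\label{alg1}
\begin{algorithmic}
\STATE Choose a positive matrix $\bH^{(0)}$ and $\beta\in(0,1]$.
\FOR{$k=0,1,\ldots$}
\STATE \[h_{nr}^{(k+1)}\longleftarrow h_{nr}^{(k)}\Big(1-\beta+\beta
\frac{(\bA\bH^{(k)})_{nr}}{(\bH^{(k)}\bH^{(k)T}\bH^{(k)})_{nr}}\Big)
\quad\forall n,r\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

In additive form, the rule is
$h_{nr}\leftarrow h_{nr}-\beta h_{nr}(\nabla J)_{nr}/P_{nr}$. If each entry is
multiplied by $t_{nr}>0$, the standard auxiliary function (cf.~\cite{YangOja})
gives
\begin{equation}
J(\bH^+)-J(\bH)\le\sum_{n,r}h_{nr}\Big(P_{nr}\frac{t_{nr}^4-1}{4}
-Q_{nr}\log t_{nr}\Big).\label{aux}
\end{equation}
This follows by applying $t_1t_2t_3t_4\le\frac14\sum_it_i^4$ to the quartic
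monomials of $J$, and $t_1t_2\ge1+\log t_1+\log t_2$ to the quadratic ones. For
algorithm \ref{alg1}, the bracket is $P\big((2-1/\beta)(t-1)^2+O(|t-1|^3)\big)$
near $t=1$. But for every $\beta$ it is positive when $t$ is large.

Our main result, theorem \ref{main} in the appendix, shows that this gap cannot
be closed by a better analysis. \emph{For every $\beta\in(0,1]$ there are
$N\le9$, $R\le5$, $c>0$, and a nonempty open set of pairs $(\bA,\bH^{(0)})$ of
positive matrices, with $\bA$ symmetric, for which the iterates of algorithm
\ref{alg1} are bounded and}
\begin{equation}
\big\|\nabla J(\bH^{(k)})\odot\bH^{(k)}\big\|_F\ge c\qquad\forall k\ge0.
\label{fail}
\end{equation}

\section{Counterexamples for every damping parameter}\label{examples}

For $\beta=1$ it is enough to take $\bA=1$, where the rule is $h\mapsto1/h$.
From now on $0<\beta<1$.

\subsection{One-column models}

Let $\bS\in\mathbb{R}_+^{d\times d}$ be symmetric, let
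$\bM\in\mathbb{R}_+^{d\times m}$ have no zero row or column, and let $g>0$. The
\emph{one-column model} with these data is the map of $(0,\infty)^d$ given by
\begin{equation}
F(\bv)_i=v_i\big(\lambda+\beta\rho_i(\bv)\big),\qquad
\rho_i(\bv)=\frac{(\bS\bv)_i}{(\bM\bM^T\bv)_i+g\,v_1^3\,1_{\{i=1\}}}.
\label{model}
\end{equation}
It describes one column of $\bH$ when $m$ much heavier columns hardly move. To
realize it, take large numbers $\Gamma$ and $\Lambda$, and put
\begin{equation*}
\mathbf{D}=\mathrm{diag}(g^{-1/4},\Gamma,\ldots,\Gamma^{d-1}),\quad
\bA_0=\mathbf{DSD},\quad\bB=\mathbf{DM},\quad\bh=\mathbf{D}^{-1}\bv,
\end{equation*}
\begin{equation}
\bA=\begin{bmatrix}\bA_0&\Lambda\bB\\ \Lambda\bB^T&\Lambda^2\bI\end{bmatrix},
\qquad
\bH=\begin{bmatrix}\bh&\bW\\ \bz/\Lambda&\Lambda\bY\end{bmatrix}.\label{embed}
\end{equation}
Thus $N=d+m$ and $R=m+1$. We start with $\bW$ near $\bB$, $\bY$ near $\bI$, and
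$\bz$ near zero. Theorem \ref{embedding} gives conditions under which they stay
there forever.

\subsection{The case $\beta>2/3$}

Here an ordinary period doubling occurs. For $\bv=(x,z)$ and
$\omega,\eta\in(0,1)$, we take $g=1$ and
\begin{equation}
\bv^T\bS\bv=2xz+\frac{1-\eta}{\eta}z^2,\qquad
\|\bM^T\bv\|^2=\frac1\eta(z+\omega\eta x)^2.\label{two}
\end{equation}
Here and below, each square defines one column of $\bM$. So $N=3$ and $R=2$.

\subsection{The case $\beta\le2/3$}

This case contains the recommended value, and we use a different mechanism. Let
$L$ be a large integer, $q=\lambda^L$, and $\mu=\lambda^{1/L^3}$. For
$\bv=(x,z,w,u,y)$, in this order, we take $g=q^5\gamma/a$ and
\begin{align*}
\bv^T\bS\bv&=2xu+2q^5u(z+w)+2q^6wy
+\frac{q^5}{\beta}\big((\mu-\lambda)z^2+(\mu^2-\lambda)w^2\big),\\
\|\bM^T\bv\|^2&=q^5(z+x/a)^2+q^5w^2+(1-q^2)u^2+q^6(y+q^{-2}u)^2.
\end{align*}
The numbers $a$ and $\gamma$ are fixed in theorem \ref{refx}. Now $N=9$, $R=5$,
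and eq.~\ref{model} becomes
\begin{equation}
\begin{aligned}
x^+&=x\Big(\lambda+\beta\frac{aq^{-5}u}{z+x/a+\gamma x^3}\Big),&
u^+&=u\Big(\lambda+\beta\frac{x+q^5(z+w)}{u+q^4y}\Big),\\
z^+&=z\Big(\lambda+\frac{(\mu-\lambda)z+\beta u}{z+x/a}\Big),&
y^+&=y\Big(\lambda+\beta\frac{w}{y+q^{-2}u}\Big),\\
w^+&=\mu^2w+\beta(u+qy).
\end{aligned}\label{five}
\end{equation}

The following description is only a guide to the proof. A spike in $x$ causes a
pulse in $u$, which charges the slowly decaying entries $z$ and $w$. The entry
$y$ follows $w$ and drives $u$, and with it $x$, almost to zero. Since $w$ decays
faster than $z$, the entry $u$ eventually returns. At that time $x$ has a very
large ratio, but it is so small that it needs many steps to come back. This is a
delayed loss of stability, a phenomenon known from slow--fast systems
\cite{Neishtadt}. The last of these steps overshoots and produces the next spike.

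\section{A Convergent Algorithm for SNMF}\label{convergent}

The overshoot is removed if the damping depends on the iterate, as in
\cite{Mirzal}. For SNMF no inner loop is needed: it suffices to add
$\delta+\max(0,-(\nabla J)_{nr})$ to the denominator of the additive rule. This
gives algorithm \ref{alg2}. Apart from $\delta$, it differs from algorithm
\ref{alg1} only on the entries that grow, and it uses the same matrix products.
By theorem \ref{conv}, its iterates converge to a stationary point from every
positive start.

\begin{algorithm}
\caption{: SNMF algorithm with variable damping.}\label{alg2}
\begin{algorithmic}
\STATE Choose a positive matrix $\bH^{(0)}$, $\beta\in(0,1/2]$, and $\delta>0$.
\FOR{$k=0,1,\ldots$}
\STATE \[h_{nr}^{(k+1)}\longleftarrow h_{nr}^{(k)}-
\frac{\beta\,h_{nr}^{(k)}\,\nabla J(\bH^{(k)})_{nr}}
{\max\big(P_{nr}^{(k)},Q_{nr}^{(k)}\big)+\delta}\quad\forall n,r\]
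\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Conclusions}\label{conclusion}

We have shown that the damped multiplicative algorithm for SNMF is not convergent
for any fixed damping parameter. The failure occurs on an open set, so it
survives small perturbations of the data and has positive probability under any
initialization with an everywhere positive density. A variable damping removes
it. Our matrices are indefinite, as adjacency matrices generally are, and their
entries span many orders of magnitude. We make no claim about typical data, and
we leave open the case of positive semidefinite $\bA$ with $\beta<1$.

\appendix

\section{Nonconvergence analysis}\label{nonconv}

Consider the model in eq.~\ref{model}. For a column $l$ of $\bM$, let $i(l)$ be
its last nonzero row, and define
\begin{equation*}
\chi_l(\bv)=\frac{\sum_je_{jl}v_j}{(\bM^T\bv)_l},\qquad
e_{jl}=\begin{cases}(\bS-\bM\bM^T)_{j,i(l)}&\text{if }M_{jl}>0,\\
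\max\big(0,(\bS-\bM\bM^T)_{j,i(l)}\big)&\text{if }M_{jl}=0.\end{cases}
\end{equation*}
We will show that the model yields a counterexample if there are a nonempty
compact set $\mathcal{K}\subset(0,\infty)^d$ and an integer $T\ge1$ such that:
\begin{enumerate}
\item $F^T(\mathcal{K})\subset\mathrm{int}\,\mathcal{K}$, where $F^T$ is the
$T$-th iterate, and $\mathcal{K}$ contains no fixed point of $F$; and
\item for every $l$ we have $i(l)\ne1$, and
$\sum_{s=0}^{T-1}\chi_l(F^s(\bv))>0$ for all $\bv\in\mathcal{K}$.
\end{enumerate}
We then verify these conditions for both models. For this purpose, note that if
row $i=i(l)\ne1$ of $\bM$ has only one nonzero entry, then
\begin{equation}
\chi_l\ge M_{il}(\rho_i-1).\label{chi}
\end{equation}

\subsection{Realization of a one-column model}

\begin{theorem}\label{embedding}
Under conditions 1 and 2, there is a nonempty open set of positive pairs
$(\bA,\bH^{(0)})$, with $N=d+m$ and $R=m+1$, for which the iterates of algorithm
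\ref{alg1} are bounded and satisfy eq.~\ref{fail}.
\end{theorem}
\begin{proof}
The compact set $\bigcup_{s=0}^TF^s(\mathcal{K})$ contains no fixed point, since
such a point would lie in $F^T(\mathcal{K})$. Let $\Omega\subset(0,\infty)^d$ be a
compact neighborhood of this set with no fixed point.

\emph{Choice of $\Gamma$.} For $\bh=\mathbf{D}^{-1}\bv$ we have
$\bB^T\bh=\bM^T\bv$. Moreover, uniformly on $\Omega$ as $\Gamma\to\infty$,
\begin{equation}
\frac{(\bA_0\bh)_i}{(\bB\bB^T\bh)_i+\|\bh\|^2h_i}\longrightarrow\rho_i(\bv).
\label{ratio}
\end{equation}
Put $\mathbf{E}=(\bA_0-\bB\bB^T)\bB$ and
$C_{il}=1+\max_{\bv\in\Omega}h_i(\bB^T\bh)_l$. The numbers $C_{il}$ stay bounded as
$\Gamma\to\infty$. Define $\Theta_{il}=E_{il}-C_{il}$ if $B_{il}>0$, and
$\Theta_{il}=\max(0,E_{il}-C_{il})$ otherwise. In the sum
\begin{equation*}
h_iE_{il}=v_i\sum_j(\bS-\bM\bM^T)_{ij}D_{jj}^2M_{jl},
\end{equation*}
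the highest power of $\Gamma$ belongs to $j=i(l)$. Hence, uniformly on $\Omega$,
\begin{equation}
\psi_l(\bv):=\frac{(\bT^T\bh)_l}{(\bB^T\bh)_l}
=D_{i(l),i(l)}^2M_{i(l),l}\big(\chi_l(\bv)+o(1)\big).\label{psi}
\end{equation}
By compactness we can fix a large $\Gamma$ and $c_0>0$ with the following
property. Consider any $T$ steps that start in $\mathcal{K}$ and use ratios
sufficiently close to the left side of eq.~\ref{ratio}. They stay in $\Omega$, end
in $\mathcal{K}$, and have $\sum_{s<T}\psi_l\ge c_0$ for all $l$. At each of these
steps, some ratio differs from one by at least $c_0$.

\emph{Choice of $\Lambda$.} Let $\varepsilon=\Lambda^{-2}\to0$. Consider the
positive matrices $\bH$ in eq.~\ref{embed} with $\bv\in\Omega$,
$\zeta_l\le2\varepsilon^2$, and
\begin{equation}
\Theta_{il}\le\frac{W_{il}-B_{il}}{\varepsilon}\le(\bA_0\bB)_{il}+1,\qquad
|(\bY-\bI)_{lj}|\le\varepsilon^{3/2}.\label{box}
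\end{equation}
All estimates below are uniform on this region. With
$\bc=\bW^T\bh+\bY^T\bz$ and $G=\|\bh\|^2+\varepsilon\|\bz\|^2$, block
multiplication gives the following entrywise ratios:
\begin{align*}
\bh:&\ \frac{\bA_0\bh+\bB\bz}{G\bh+\bW\bc},&
\bW:&\ \frac{\bB\bY+\varepsilon\bA_0\bW}
{\bW\bY^T\bY+\varepsilon\bW\bW^T\bW+\varepsilon\bh\bc^T},\\
\bz:&\ \frac{\bB^T\bh+\bz}{\bY\bc+\varepsilon G\bz},&
\bY:&\ \frac{\bY+\varepsilon\bB^T\bW}
{\bY\bY^T\bY+\varepsilon\bY\bW^T\bW+\varepsilon^2\bz\bc^T}.
\end{align*}
The ratio of $\bh$ tends to the left side of eq.~\ref{ratio}. We check that one
step preserves eq.~\ref{box}.

The denominator for $W_{il}$ is at least $W_{il}Y_{ll}^2$. So
$W_{il}^+\le\lambda W_{il}+\beta\big(B_{il}+\varepsilon(\bA_0\bB)_{il}\big)
+o(\varepsilon)$, which preserves the upper bound strictly. The lower bound
$t_0=B_{il}+\varepsilon\Theta_{il}$ needs attention only if $t_0>0$, and then
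$\Theta_{il}=E_{il}-C_{il}$. For small $\varepsilon$ we have
$W_{il}^+\ge\varphi(W_{il})$, where
$\varphi(t)=t\big(\lambda+\beta b_1/(t+b_2)\big)$ and
\begin{equation*}
b_1=B_{il}+\varepsilon\big((\bA_0\bB)_{il}-\tfrac14\big),\qquad
b_2=\varepsilon\big((\bB\bB^T\bB)_{il}+C_{il}-\tfrac34\big)>0.
\end{equation*}
Since $b_1=t_0+b_2+\varepsilon/2$, the function $\varphi$ is increasing and
$\varphi(t_0)>t_0$.

For the diagonal of $\bY$, we use $\bB^T\bW-\bW^T\bW=O(\varepsilon)$ to get
$Y_{ll}^+-1=(1-2\beta)(Y_{ll}-1)+O(\varepsilon^2)$. This preserves the bound because
$|1-2\beta|<1$. For $l\ne j$, put
$b=\varepsilon Y_{ll}(\bW^T\bW)_{lj}=O(\varepsilon)$. The numerator for $Y_{lj}$ is
$Y_{lj}+b+O(\varepsilon^2)$, and the denominator is at least
$Y_{lj}(Y_{ll}^2+Y_{jj}^2)+b\ge\frac32Y_{lj}+b$. Thus
\begin{equation*}
Y_{lj}^+\le Y_{lj}-\beta Y_{lj}\,
\frac{Y_{lj}/2-O(\varepsilon^2)}{3Y_{lj}/2+b}.
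\end{equation*}
An entry below $\varepsilon^{3/2}/2$ therefore gains at most $O(\varepsilon^2)$,
and any other entry loses at least a constant times $\varepsilon^2$.

Finally, $\bY\bc\succeq(1-\varepsilon^{3/2})(\bB+\varepsilon\bT)^T\bh$ gives
\begin{equation*}
\log(\zeta_l^+/\zeta_l)\le-\beta\varepsilon\psi_l(\bv)+o(\varepsilon).
\end{equation*}
Suppose that initially $\bv\in\mathcal{K}$ and $\zeta_l\le\varepsilon^2$. Then
$\zeta_l\le\frac32\varepsilon^2$ for $T$ steps, and
$\zeta_l\le(1-\beta c_0\varepsilon/2)\varepsilon^2$ after the last of them.

Fix a small $\varepsilon$. We have shown that the set of positive $\bH$ with
$\bv\in\mathcal{K}$, $\zeta_l\le\varepsilon^2$, and eq.~\ref{box} is mapped into
itself by $T$ steps. It has nonempty interior, because
$\bT\preceq\bA_0\bB$. Along its orbits, the entries of $\bh$ and their
denominators are bounded away from zero, and some ratio differs from one by at
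least $c_0$. This proves eq.~\ref{fail}.

\emph{Perturbation of $\bA$.} Every bound other than positivity was preserved with
a uniform margin. Since $P_{nr}\ge h_{nr}(\bH^T\bH)_{rr}$ and the column norms are
bounded below, a change $\Delta\bA$ alters one step by $O(\|\Delta\bA\|)$,
uniformly on the region. So the conclusion holds for all nearby nonnegative
symmetric matrices, and these include an open set of positive ones.\qed
\end{proof}

\subsection{The model with two variables}

\begin{theorem}\label{large}
Let $2/3<\beta<1$. For suitable $\omega$ and $\eta$, the model in eq.~\ref{two}
satisfies conditions 1 and 2.
\end{theorem}
\begin{proof}
In the coordinates $\xi=xz^{-1/3}$ and $z$, the map is smooth in $\eta$, with
\begin{equation*}
\xi^+=f(\xi)+O(\eta),\qquad
z^+=z+\beta\eta\big((1-\omega)\xi z^{1/3}-z\big)+O(\eta^2),
\end{equation*}
where $f(\xi)=\xi\big(\lambda+\beta/(\omega+\xi^3)\big)$. The fixed point
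$\xi^3=1-\omega$ of $f$ has multiplier $1-3\beta(1-\omega)$. This crosses $-1$
transversally at $\omega_0=1-2/(3\beta)\in(0,1)$.

Let $\phi(t)=\log f(e^t)$. The flip bifurcation theorem \cite{Kuznetsov} says that
such a crossing creates a linearly stable orbit of period two if
$\frac12(\phi'')^2+\frac13\phi'''>0$ at the crossing. With
$\theta=1-(1+\lambda)(1-\omega_0)$, differentiation gives $\phi''=-6\theta$ and
$\phi'''=5-27\theta^2$ there. So this quantity is $\frac53+9\theta^2>0$. Fix
$\omega$ for which $f$ has such an orbit $\xi_1\ne\xi_2$, with multiplier
$\kappa\in(-1,1)$.

The second iterate of the model is
\begin{equation*}
\xi\mapsto f(f(\xi))+O(\eta),\quad
z\mapsto z+\beta\eta\big[(1-\omega)(\xi+f(\xi))z^{1/3}-2z\big]+O(\eta^2).
\end{equation*}
At $\xi=\xi_1$ the bracket has a positive zero, where its $z$-derivative is
$-4/3$. After the second fixed point equation is divided by $\eta$, the implicit
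function theorem gives a nearby fixed point for small $\eta>0$. Both off-diagonal
entries of the Jacobian are $O(\eta)$. So the eigenvalues are $\kappa+O(\eta)$ and
$1-4\beta\eta/3+O(\eta^2)$, and the fixed point is linearly stable.

Take $T=2$, and let $\mathcal{K}$ be a small ball around this point in an adapted
norm. Condition 1 follows. On the periodic orbit, $z$ is multiplied by factors $t$
and $1/t$, with $t\ne1$ because $\xi_1\ne\xi_2$. Hence
$\beta\sum_s(\rho_2-1)=t+1/t-2>0$. Condition 2 follows from eq.~\ref{chi} and
continuity.\qed
\end{proof}

\subsection{A reference orbit for the model with five variables}

Let $0<\beta\le2/3$ and $L\to\infty$. Implied constants depend only on $\beta$. A
quantity is \emph{negligible} if it is $O(L^{-j})$ for every $j$, uniformly in all
other variables. We write $\alpha\approx\alpha'$ if $\log(\alpha/\alpha')$ is
negligible. Put $T_0=L^4$, so that $\mu^{T_0}=q$. Time indices range over
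$0\le s\le5T_0/4$. Thus $\mu^s\ge q^{5/4}$, and negligible errors remain negligible
when summed over time.

Define $\nu_1=\beta/(\mu-\lambda)$ and $\nu_2=\beta/(\mu^2-\lambda)$, so that
$1\le\nu_1\le\nu_2=1+o(1)$. Put
\begin{equation*}
p_s=\beta s\lambda^{s-1},\qquad\bar z_s=\nu_1^2\mu^s,\qquad
\bar w_s=\nu_2^2\mu^{2s},\qquad\bar y_s=\nu_2^3\mu^{2s}.
\end{equation*}
Then $p_s\le1$, $p_{s+1}=\lambda p_s+\beta\lambda^s$,
$\bar y_{s+1}=\lambda\bar y_s+\beta\bar w_s$, and
\begin{equation}
\beta\sum_{j\ge0}p_j\mu^{-j-1}=\nu_1^2,\qquad
\beta\sum_{j\ge0}p_j\mu^{-2j-2}=\nu_2^2.\label{sums}
\end{equation}
Let $\bar u_0=0$, $\bar u_1=\beta$, and
\begin{equation}
\bar u_{s+1}=\bar u_s\Big(\lambda+\beta
\frac{\lambda^s+q^5\bar z_s}{\bar u_s+q^4\bar y_s}\Big)\quad(s\ge1),\qquad
V_s=\frac{\bar u_s}{q^5\bar z_s}.\label{ubar}
\end{equation}

\begin{theorem}\label{refu}
There is an integer $T_1$ with $L^{7/2}/2\le T_1-T_0=O(L^{7/2})$ such that:
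\begin{enumerate}
\item[(a)] $\bar u_s\le2$ for all $s$, and $\bar u_{s+1}/\bar u_s=\lambda+o(1)$ for
$L\le s\le100L$;
\item[(b)] $V_s\le q^{40}$ for $50L\le s<T_1$; and
\item[(c)] $V_s\approx\nu_1$ for $s\ge T_1+L$.
\end{enumerate}
\end{theorem}
\begin{proof}
From $\bar u_{s+1}\le\lambda\bar u_s+\beta\lambda^s+2\beta q^5$ we get
$\bar u_s\le p_s+2q^5\le2$. The sequence $\bar u_s/\lambda^s$ is nondecreasing and
is at least $\beta$ for $s\ge1$. So the terms with $q^4$ and $q^5$ in
eq.~\ref{ubar} are relatively negligible for $1\le s\le L$, and
$\bar u_L\approx p_L$. It follows that $\lambda^s/\bar u_s=O(1/L)$ for $s\ge L$.

Put $r_s=q\bar z_s/\bar y_s$, which lies between $\frac12\mu^{T_0-s}$ and
$\mu^{T_0-s}$. The ratio in eq.~\ref{ubar} is at most
\begin{equation*}
r_s+\frac{\lambda^s}{\bar u_s+q^4\bar y_s}.
\end{equation*}
The first term is negligible for $s\le T_0/2$. The second is $O(1/L)$ for $s\ge L$
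and negligible for $s\ge5L$. This proves (a). As $\bar u_{5L}\le q^4$, it also gives
$\bar u_s\le2\lambda^{s-L}$ for $5L\le s\le T_0/2$.

Each later growth factor is at most $\max(1,r_s)$, up to a negligible error. Thus,
with $j=\lceil L^{7/2}/2\rceil$,
\begin{equation*}
\bar u_s=O\big(\lambda^{T_0/2-L}\mu^{-j^2/2}\big)\le\lambda^{T_0/4}
\qquad(T_0/2\le s\le T_0+j).
\end{equation*}
Hence $V_s\le q^{40}$ for $50L\le s\le T_0+j$. Let $T_1$ be the first $s\ge50L$ with
$V_s>q^{40}$.

For $s\ge T_0+j$ we have $1/r_s\le\theta:=2\lambda^{\sqrt L/2}$, which is
negligible, and
\begin{equation*}
V_{s+1}\ge\frac{\beta V_s}{V_s+\theta}\ge\frac\beta2\min(V_s/\theta,1).
\end{equation*}
Since $V_s\ge\lambda^{2T_0}$, the index $T_1$ exists and
$T_1-T_0=O(L^{7/2})$. This proves (b). Within $O(\sqrt L)$ further steps $V_s$
reaches $\beta/2$, and it stays at or above that value. It remains $O(1)$, because
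$V_{s+1}\le(\lambda V_s+2\beta)/\mu$ for $s\ge T_0$. From then on
$V_{s+1}\approx(\lambda V_s+\beta)/\mu$. This affine map contracts to $\nu_1$ at the
rate $\lambda/\mu$, which proves (c).\qed
\end{proof}

Define the period by
\begin{equation*}
T=T_1+\Big\lceil\frac{T_1\log(1/\lambda)}{\log(\beta\nu_1q^{-30})}\Big\rceil.
\end{equation*}
Then $T-T_1=(1+o(1))L^3/30$ and $T\le5T_0/4$. Also $\mu^T/q=\mu^{T-T_0}$ is
negligible. For $a\in[q^{-30}/2,2q^{-30}]$, set
\begin{equation}
x_*=\frac{3}{2\beta\nu_1a},\qquad\gamma=\frac{\bar z_{T-1}}{2x_*^3}\ge q^{-88}.
\label{gamma}
\end{equation}
Let $\bar x_0=1$ and $\bar x_{s+1}=\bar x_s(\lambda+\beta\sigma_s)$, where
\begin{equation*}
\sigma_s=\frac{aV_s}{1+\gamma\bar x_s^3/\bar z_s}\quad(s<100L),\qquad
\sigma_s=aV_s\quad(100L\le s\le T-2).
\end{equation*}
Fix a constant $\kappa$ with $\max(\lambda,2/3)<\kappa<1$.

\begin{theorem}\label{refx}
The number $a$ can be chosen so that $\bar x_{T-1}=x_*$. For this choice:
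\begin{enumerate}
\item[(a)] $\sigma_s$ is negligible for $s\le L$, and $\sigma_s\le\kappa$ for
$s<100L$;
\item[(b)] $\bar x_s\le q^{45}$ for $100L\le s\le T-2$; and
\item[(c)] $\bar x_s\le\lambda^s+q^{17}$ for $s\le T-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every factor $\lambda+\beta\sigma_s$ has logarithm $O(L)$. By theorem \ref{refu},
the factor is $\approx\lambda$ for $50L\le s<T_1$, and $\approx\beta\nu_1a$ for
$s\ge T_1+L$. Therefore
\begin{align*}
\log(\bar x_{T-1}/x_*)&=T_1\log\lambda+(T-T_1)\log(\beta\nu_1a)+O(L^2)\\
&=(T-T_1)\log(aq^{30})+O(L^2).
\end{align*}
This continuous function of $a$ has opposite signs at the two ends of the
interval, so it has a zero.

For $s<100L$ we have
\begin{equation}
\sigma_s=\frac{aq^{-5}\bar u_s}{\bar z_s+\gamma\bar x_s^3},\qquad
\sigma_s\bar x_s^3\le q^{51}.\label{sigma}
\end{equation}
Since $\bar x_s\ge\lambda^s$, this gives $\sigma_s\le q^{48}$ for $s\le L$. Suppose
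that $L\le s<100L-1$ and $\sigma_s\le1$, and put $t=\lambda+\beta\sigma_s\le1$. The
denominator in eq.~\ref{sigma} is multiplied by at least $\mu t^3$. So theorem
\ref{refu}(a) gives $\sigma_{s+1}\le(\lambda+o(1))\sigma_s/t^3$. We apply the
arithmetic--geometric mean inequality in two cases. If $\beta\le1/3$, then
$t^3\ge\sigma_s^{3\beta}\ge\sigma_s$. If $1/3\le\beta\le2/3$, then
$t^3\ge\frac{27}{4}\lambda^2\beta\sigma_s\ge\frac32\lambda\sigma_s$. In both cases
$\sigma_{s+1}\le\kappa$, which proves (a).

For $s<100L$ it follows that
$\sigma_s\bar x_s\le(\sigma_s\bar x_s^3)^{1/3}\le q^{17}$. Hence
$\bar x_{s+1}\le\lambda\bar x_s+\beta q^{17}$, which proves (c) up to time $100L$.
For $100L\le s\le T_1$ we have $\bar x_s\le2\lambda^{s-50L}\le2q^{50}$. For
$T_1\le s\le T_1+L$ we have $\bar x_s\le\lambda^{T_0}e^{O(L^2)}$. After that the
sequence increases, and $\bar x_{T-2}=O(x_*/a)=O(q^{60})$. This proves (b) and the
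rest of (c).\qed
\end{proof}

\subsection{A trapping set for the model with five variables}

Fix $\delta_0\in(0,1/10]$ with $\kappa e^{3\delta_0}\le1$. Let $\mathcal{K}$ be the
set of points with
\begin{equation*}
|\log x|\le\delta_0,\qquad
\frac{z}{\mu^T},\ \frac{w}{\mu^{2T}},\ \frac{u}{q^5\mu^T},\ \frac{y}{\mu^{2T}}
\in\Big[\frac12,2\Big].
\end{equation*}

\begin{theorem}\label{shadow}
Every orbit of eq.~\ref{five} that starts in $\mathcal{K}$ satisfies
\begin{equation*}
z_s\approx x_0\bar z_s,\quad w_s\approx x_0\bar w_s,\quad u_s\approx x_0\bar u_s
\quad(L\le s\le T),\qquad y_T\approx x_0\bar y_T.
\end{equation*}
Moreover, $\ell_s=\log\big(x_s/(x_0^{1/3}\bar x_s)\big)$ satisfies
$|\ell_s|\le\frac23|\log x_0|$ for $s\le T-1$, up to a negligible error.
\end{theorem}
\begin{proof}
We use induction on $\tau\le T-1$, with the hypothesis
\begin{equation}
x_s\le2\bar x_s\qquad(0\le s\le\tau).\label{hyp}
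\end{equation}
It holds for $\tau=0$, and it implies $x_s\le2(\lambda^s+q^{17})$. Assuming it, we
prove the estimates below up to time $\tau+1$ (for $x$, up to time
$\min(\tau+1,T-1)$). The error bounds do not depend on $\tau$.

\emph{Step 1: upper bounds.} We claim that
\begin{equation}
u_s\le2p_s+7q^5,\quad z_s\le3,\quad w_s\le3\mu^{2s},\quad y_s\le4\mu^{2s}.
\label{crude}
\end{equation}
These bounds hold at $s=0$. Those for $u$ and $y$ propagate by
\begin{equation*}
u^+\le\lambda u+\beta x+\beta q^5(z+w),\qquad y^+\le\lambda y+\beta w.
\end{equation*}
For $z$ we use $z_s\le z_0+\beta\sum_{j<s}u_j\le2+o(1)$. For $w$, eq.~\ref{sums}
gives
\begin{equation}
\mu^{-2s}w_s=w_0+\beta\sum_{j<s}\mu^{-2j-2}(u_j+qy_j)\le2+o(1).\label{wsum}
\end{equation}

\emph{Step 2: the pulse.} For $s\le10L$ the ratio of $x$ is
$O\big(aq^{-5}/(\gamma\lambda^{3s})\big)=O(q^{23})$. So $x_s\approx x_0\lambda^s$ in
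this range. Since $q^4y_0/u_0\le4\mu^T/q$ is negligible, we have
$u_1\approx\beta x_0$. Hence
\begin{equation}
u_s\ge\beta\lambda^s/2\qquad(s\ge1).\label{ulow}
\end{equation}
For $1\le s\le L$ it follows that $u_{s+1}\approx\lambda u_s+\beta x_0\lambda^s$, and
so $u_s\approx x_0p_s$.

\emph{Step 3: $z$ and $w$.} The value $z^+$ lies between
$(\mu z+\beta u)z/(z+x/a)$ and $\mu z+\beta u$. As $x_s/a=O(q^{30})$, induction gives
$z_s\ge z_0\mu^s/2\ge q^3$ and $z_{s+1}\approx\mu z_s+\beta u_s$. Thus
\begin{equation*}
\mu^{-s}z_s\approx z_0+\beta\sum_{j<s}\mu^{-j-1}u_j.
\end{equation*}
In this sum and in eq.~\ref{wsum}, the initial values are negligible. By
eq.~\ref{crude}, so are the terms with $j\ge L$ and all terms containing $qy_j$.
Step 2 and eq.~\ref{sums} now give $z_s\approx x_0\bar z_s$ and
$w_s\approx x_0\bar w_s$ for $s\ge L$.

\emph{Step 4: $y$.} Let $s_1=\lceil5L/2\rceil$. For $s\ge s_1$ we have
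$q^{-2}u_s\le q^{1/3}\mu^{2s}$ by eq.~\ref{crude}, and $w_s\ge\mu^{2s}/2$ by step 3.
So $\hat y_s=\mu^{-2s}y_s$ satisfies
\begin{equation*}
\hat y_{s+1}\ge\frac\beta2\,\frac{\hat y_s}{\hat y_s+q^{1/3}}
\ge\frac\beta4\min\big(q^{-1/3}\hat y_s,1\big).
\end{equation*}
Since $\hat y_{s_1}\ge y_0\lambda^{s_1}\ge q^6$, we get $\hat y_s\ge\beta/4$ for
$s\ge s_1+20$. Consequently $y_{s+1}\approx\lambda y_s+\beta x_0\bar w_s$ for
$s\ge3L$. This gives
\begin{equation}
y_s=x_0\bar y_s(1+\epsilon_s)+O(\lambda^{s-3L}),\label{yest}
\end{equation}
with $\epsilon_s$ negligible. For $s\le3L$ this estimate is trivial. As
$q^4\lambda^{s-3L}=q\lambda^s$, eq.~\ref{ulow} yields
\begin{equation}
u_s+q^4y_s\approx u_s+q^4x_0\bar y_s\qquad(s\ge1).\label{den}
\end{equation}

\emph{Step 5: $u$.} We claim that $x_s+q^5(z_s+w_s)$ differs from
$x_0(\lambda^s+q^5\bar z_s)$ by a negligible multiple of
$\lambda^s+q^5\bar z_s+q^4\bar y_s$. For $x_s$, use step 2 when $s\le10L$; afterwards
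use $x_s,\lambda^s=O(q^{10})$ and $q^4\bar y_s\ge q^{13/2}$. For $z_s$, use step 3
when $s\ge L$, and $q^5\le q^4\lambda^s$ when $s<L$. Finally,
$q^5w_s\le3q\cdot q^4\bar y_s$.

Every growth factor is at least $\lambda$. So by this claim and eq.~\ref{den}, the
sequence $u_s/x_0$ obeys the recursion in eq.~\ref{ubar} up to a negligible
relative error per step. For $b_1,b_2\ge0$, the map
$t\mapsto t(\lambda+\beta b_1/(t+b_2))$ has derivative in $[0,1]$ in logarithmic
coordinates. The errors therefore at most add, and $u_s\approx x_0\bar u_s$.

\emph{Step 6: $x$.} For $s\le L$, step 2 and theorem \ref{refx}(a) give
$\ell_s=\frac23\log x_0$ up to a negligible error. For $s\ge L$, steps 3 and 5 show
that the ratio of $x$ is
\begin{equation}
\approx\sigma_s(\ell_s),\qquad\text{where}\quad
\sigma_s(\ell)=\frac{aV_s}{1+e^{3\ell}\gamma\bar x_s^3/\bar z_s}.\label{xratio}
\end{equation}
Hence, up to a negligible error, $\ell_{s+1}$ is the image of $\ell_s$ under
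\begin{equation*}
\ell\mapsto\ell+\log\big(\lambda+\beta\sigma_s(\ell)\big)
-\log(\lambda+\beta\sigma_s).
\end{equation*}
For $s<100L$ this map fixes zero. On $|\ell|\le\delta_0$ we have
$\sigma_s(\ell)\le\kappa e^{3\delta_0}\le1$, so its derivative lies in
$[1-3\beta,1]\subset[-1,1]$. For $100L\le s\le T-2$, theorem \ref{refx}(b) shows that
$\gamma\bar x_s^3/\bar z_s\le\frac12(\bar x_s/x_*)^3$ is negligible, so the map is
the identity up to a negligible error. Thus $|\ell_s|$ exceeds
$\frac23|\log x_0|$ at most negligibly, and in particular stays below $\delta_0$.

If $\tau<T-1$, this gives
$x_{\tau+1}/\bar x_{\tau+1}\le e^{\delta_0+o(1)}<2$, which extends eq.~\ref{hyp}. The
estimates for $\tau=T-1$, including eq.~\ref{yest}, prove the theorem.\qed
\end{proof}

\begin{theorem}\label{small}
Let $0<\beta\le2/3$. For large $L$, the model in eq.~\ref{five} satisfies conditions
1 and 2.
\end{theorem}
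\begin{proof}
By theorems \ref{refu}(c) and \ref{shadow}, the four quotients that define
$\mathcal{K}$ equal $x_0(1+o(1))$ at time $T$. So they lie in $(1/2,2)$.
Eq.~\ref{xratio} also holds at $s=T-1$. Together with $\bar x_{T-1}=x_*$ and
eq.~\ref{gamma}, it gives
\begin{equation*}
x_T\approx x_0^{1/3}\,\frac{3e^{\ell}}{2+e^{3\ell}},\qquad\ell=\ell_{T-1}.
\end{equation*}
The logarithm of the last fraction vanishes at $\ell=0$. Its derivative
$2(1-e^{3\ell})/(2+e^{3\ell})$ has modulus at most $1/4$ for $|\ell|\le1/10$. Hence
\begin{equation*}
|\log x_T|\le\Big(\frac13+\frac16\Big)|\log x_0|+o(1)<\delta_0.
\end{equation*}
Also $u_1\approx\beta x_0$ while $u_0$ is negligible, so $\mathcal{K}$ contains no
fixed point. This proves condition 1.

The rows $i(l)$ are those of $z$, $w$, $u$, and $y$. Eq.~\ref{chi} applies to $z$,
$w$, and $y$. For the column supported on $u$ alone, the entry $e_{jl}$ in the row
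of $y$ is $\max(0,-q^4)=0$. So
\begin{equation*}
\sqrt{1-q^2}\,\chi_l=\frac{x+q^5(z+w)}{u}-1\ge\rho_u-1.
\end{equation*}
It therefore suffices to show that $\sum_{s<T}(\rho_i-1)>0$ for each of these four
variables. Let $t_s$ denote the growth factors of one of them. By condition 1,
$\sum_{s<T}\log t_s\ge-\log4$, and thus
\begin{equation*}
\beta\sum_{s<T}(\rho_i-1)=\sum_{s<T}(t_s-1)\ge-\log4+\sum_{s<T}(t_s-1-\log t_s).
\end{equation*}
The last sum has nonnegative terms and tends to infinity with $L$. Indeed,
$t_0\to\infty$ for $u$, and $t_1\to\infty$ for $z$ and $w$. For $y$,
eqs.~\ref{crude} and \ref{ulow} give $t_s\approx\lambda$ for all $1\le s\le L$. This
proves condition 2.\qed
\end{proof}

\subsection{Limit points of algorithm \ref{alg1}}

We can now state the main result.

\begin{theorem}\label{main}
Let $\beta\in(0,1]$. Take $(N,R)=(9,5)$ if $\beta\le2/3$, $(N,R)=(3,2)$ if
$2/3<\beta<1$, and $(N,R)=(1,1)$ if $\beta=1$. There are $c>0$ and a nonempty open
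set of pairs $(\bA,\bH^{(0)})$ of positive matrices, with $\bA$ symmetric, for which
the iterates of algorithm \ref{alg1} are bounded and satisfy eq.~\ref{fail}. In
particular, they do not converge, and none of their limit points satisfies the
KKT conditions.
\end{theorem}
\begin{proof}
For $\beta<1$, combine theorem \ref{embedding} with theorem \ref{large} or theorem
\ref{small}. For $\beta=1$, take $A$ near $1$ and $h^{(0)}$ near $2$; the iterates
alternate between $h^{(0)}$ and $A/h^{(0)}$. By eq.~\ref{fail}, every limit point
violates the last condition in eq.~\ref{kkt}. Finally,
$\beta\nabla J(\bH^{(k)})\odot\bH^{(k)}
=\mathbf{P}^{(k)}\odot(\bH^{(k)}-\bH^{(k+1)})$, so the steps do not tend to
zero.\qed
\end{proof}

\section{Convergence analysis}\label{convapp}

\subsection{Nonincreasing property of algorithm \ref{alg2}}

\begin{theorem}\label{descent}
Write one step of algorithm \ref{alg2} as $h_{nr}^+=h_{nr}(1+u_{nr})$. Then
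$|u_{nr}|<1/2$, and
\begin{equation*}
J(\bH)-J(\bH^+)\ge2\delta\sum_{n,r}h_{nr}u_{nr}^2.
\end{equation*}
\end{theorem}
\begin{proof}
Drop the indices and put $D=\max(P,Q)$, so that $u=\beta(Q-P)/(D+\delta)$ and
$|u|<1/2$. The bracket in eq.~\ref{aux} equals
\begin{equation*}
(P-Q)u+Pu^2\Big(\frac32+u+\frac{u^2}{4}\Big)+Q\big(u-\log(1+u)\big).
\end{equation*}
The first term is at most $-2(D+\delta)u^2$. If $u\ge0$, then $P\le(1-2u)D$ and
$u-\log(1+u)\le u^2/2$. If $u<0$, then $Q\le(1+2u)D$ and
$u-\log(1+u)\le u^2/(2+2u)$. In both cases the second term is at most
$\frac32Du^2$ and the third is at most $\frac12Du^2$.\qed
\end{proof}

\subsection{Convergence of the iterates}

We use the following result of Absil et al.~\cite{Absil}. Let $\Phi$ be real
analytic. Suppose that a bounded sequence satisfies
\begin{equation*}
\Phi(X_k)-\Phi(X_{k+1})\ge c\,\|\nabla\Phi(X_k)\|\,\|X_{k+1}-X_k\|
\end{equation*}
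for some $c>0$, and that $X_{k+1}=X_k$ whenever $\Phi(X_{k+1})=\Phi(X_k)$. Then the
sequence converges.

\begin{theorem}\label{conv}
For every nonnegative symmetric $\bA$ and every positive $\bH^{(0)}$, the iterates
of algorithm \ref{alg2} converge to a point that satisfies eq.~\ref{kkt}.
\end{theorem}
\begin{proof}
By theorem \ref{descent}, the iterates are positive and $J$ is nonincreasing, so
they are bounded. Let $X$ be the entrywise square root of $\bH$, let
$\Phi(X)=J(X\odot X)$, and put $\Delta^2=\sum h_{nr}u_{nr}^2$. Then
$\|X^+-X\|_F\le\Delta$. Since the denominators in algorithm \ref{alg2} are bounded,
$\|\nabla\Phi(X)\|_F=2\|X\odot(\mathbf{P}-\mathbf{Q})\|_F=O(\Delta)$. Theorem
\ref{descent} now gives both hypotheses of the quoted result, so
$\bH^{(k)}\to\bH^*$.

If $\nabla J(\bH^*)_{nr}<0$, the growth factor of the positive sequence
$h_{nr}^{(k)}$ has a limit above one, which contradicts boundedness. If
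$\nabla J(\bH^*)_{nr}>0$, that limit is below one, so $h_{nr}^*=0$. Hence
eq.~\ref{kkt} holds at $\bH^*$.\qed
\end{proof}

\end{document}
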